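# The Polynomial-Time Sample Complexity of 1-Bit Matrix Completion under Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study 1-bit matrix completion under bounded (Massart) noise, where every observed sign is flipped with its own unknown probability of at most $\eta<1/2$. Shen, Awasthi and Li left the theory of this model open. We show that for every fixed $\eta>0$, the number of observations that a polynomial-time algorithm needs to come within $\epsilon$ of the Bayes error is
$$n=d\cdot(r/\epsilon)^{\Theta(\log(1/\epsilon))},$$
where $d$ is the dimension and $r$ is the rank parameter. The upper bound is unconditional and needs no distributional assumption on the factors. It is attained by an estimator that knows neither the rank, the link function nor the noise level. The lower bound applies to every polynomial-time estimator, assuming that noisy XOR is hard. We also determine how the exponent depends on $\eta$, up to a factor $\log(2/(1-2\eta))$. In contrast, about $rd/\epsilon^4$ observations suffice if either the flipping rate is a known constant or time is unlimited. In particular, under the same hardness assumption, arbitrarily weak bounded noise rules out efficient consistent prediction at rank $d^{0.01}$, even when every entry is observed.

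## 1 Introduction

Matrix completion asks for a low-rank matrix given a few of its entries [6]. In recommender systems an entry is often reported as a single bit. Davenport et al. [10] showed that if the bit is $+1$ with probability $f(M_{ij})$ for a known link $f$, then a convex program estimates $M$ from roughly $rd$ bits.

Shen, Awasthi and Li [26] asked whether this survives when the bits are subsequently flipped. They proved a bound of the same order when the flipping probabilities have a common, known mean. They also noted that in practice one knows at best an upper bound on these probabilities, which is the bounded noise model [23]. Their estimator performed well in experiments under this model, and they left its analysis open.

Bounded noise multiplies the mean of each observation by an unknown factor in $[1-2\eta,1]$. The matrix of means may then be far from every low-rank matrix, and the magnitudes of the entries of $M$ are no longer identifiable. The signs remain identifiable, and they are the Bayes-optimal predictions. The two questions of [26] thus become: **(a)** can the signs be recovered in polynomial time from a number of observations linear in $d$; and **(b)** how many observations does that take?

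**Contribution.** We answer both questions. First, we give a polynomial-time estimator that has excess error $O(\epsilon)$ given $d(r/\epsilon)^{O(\log(1/\epsilon))}$ observations. It also recovers most entries up to the multiplicative ambiguity inherent in the model. Second, we prove by a reduction from noisy XOR that the exponent is optimal up to a constant factor. So the near-linear dependence on the rank in [26] does not extend efficiently to bounded noise, and neither does any polynomial dependence. Third, our bounds cover the whole range $0<\eta<1/2$. The exponent is of order
$$\frac{\log(1/\epsilon)}{\sqrt{1-2\eta}\,\log(1/\eta)},$$
up to a factor $\log(2/(1-2\eta))$ that matters only as $\eta\to1/2$.

### 1.1 Related Work

The guarantees for 1-bit matrix completion in [5, 10, 21, 26] assume that the law of an observation is a known function of the entry. Hardt et al. [18] proved hardness of matrix completion when the output must have low rank, whereas our lower bound allows arbitrary output. Barak and Moitra [4] related random XOR to tensor completion, where a computational gap appears in the dimension. Here it appears for matrices, in the rank and the accuracy.

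Bounded noise is well studied for halfspaces with *observed* features. Distribution-free algorithms reach the error of the worst permitted noise level [11], also for generalized linear models [7, 8]. That guarantee does not imply recovery of the signs, and reaching the Bayes error is hard for general halfspaces [13, 24]. The closest result to ours is by Diakonikolas et al. [12]. For Gaussian features in dimension $p$, they show that biased halfspaces have statistical query complexity $p^{\Theta(\log(1/\epsilon))}$, using polynomial certificates restricted to slabs. Our features are hidden and arbitrarily distributed. The logarithmic degree in our analysis comes instead from the two-sided bound that the model of [26] places on each mean.

Our estimator is the multicalibration procedure of Hébert-Johnson et al. [19], run with cut-norm tests as in [2, 15]. Multicalibration was linked to Bayes optimality in [16] and to single-index models in [17]. One-sided polynomial approximation was used for reliable learning in [20]. The lower bound borrows the use of XOR from Daniely [9], the role of vanishing Fourier coefficients from [14], and the form of the matrix from Sherstov's pattern matrices [27]. The main new ingredients are the certificate in Lemma 6 and the construction in Lemma 7.

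**Notation.** We write $\operatorname{avg}$ for the average over all $d_1d_2$ entries and $\circ$ for the entrywise product. Scalar functions act on matrices entrywise. The largest absolute entry is $\|X\|_\infty$ and the nuclear norm is $\|X\|_*$. Let $\|R\|_{\infty\to1}=\max x^\top Ry$, the maximum being over sign vectors $x,y$. The max-norm $\|X\|_{\max}$ is the minimum, over factorizations $X=UV^\top$, of the largest row length of $U$ times the largest row length of $V$. It is a norm and is submultiplicative under $\circ$. Grothendieck's inequality states that
$$\langle R,X\rangle\le2\|R\|_{\infty\to1}\|X\|_{\max}.\tag{1}$$
A function $G$ on $\{\pm1\}^K$ has the expansion $\sum_I\widehat G(I)\prod_{l\in I}z_l$. We put $\|\widehat G\|_1=\sum_I|\widehat G(I)|$, and $\mathbb EG$ is the uniform average. Logarithms are natural. Unless stated otherwise, $\mathrm C$ and $\mathrm c$ are positive constants that depend only on the link and may change between appearances.

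## 2 Problem Setup

Let $M\in\mathbb R^{d_1\times d_2}$. A clean bit is $+1$ with probability $f(M_{ij})$ and is then flipped with probability $\tau_{ij}\in[0,\eta]$. The $\tau_{ij}$ are unknown, may depend on $M$, and are fixed before sampling. Put $h=2f-1$ and $\beta=1-2\eta$. We observe independent signs $Y'_{ij}$ for $(i,j)\in\Omega$, with means
$$P_{ij}=(1-2\tau_{ij})\,h(M_{ij}).\tag{2}$$
We use the three assumptions of [10, 26], with the entry bound scaled to one, and a regularity condition on the link.

- $(A1)$ Each entry lies in $\Omega$ independently with probability $n/(d_1d_2)\le1$.
- $(A2)$ $\|M\|_\infty\le1$.
- $(A3)$ $\|M\|_*\le\sqrt{rd_1d_2}$, where $r\ge1$.
- $(A4)$ $h(0)=0$. On $[-1,1]$, $h'$ is $b$-Lipschitz and $0<a\le h'\le b$.

Given $(A2)$, every matrix of rank at most $r$ satisfies $(A3)$. The logistic, probit and Laplacian links satisfy $(A4)$.

The constant matrix $t$ with $\tau\equiv\eta$ produces the same data as the constant matrix $h^{-1}(\beta h(t))$ with $\tau\equiv0$. Hence magnitudes can only be determined up to a factor of order $1/\beta$. We measure a sign matrix $S$ by
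$$L(S)=\operatorname{avg}\ |M_{ij}|\,\mathbf 1_{\{S_{ij}\ne\operatorname{sign}(M_{ij})\}}.$$
For a fresh bit at a random position, the error probability of $S$ exceeds the Bayes error by an amount between $a\beta L(S)$ and $bL(S)$. This holds whether the fresh bit is clean or corrupted.

**The estimator.** Alon and Naor [2] give a deterministic polynomial-time algorithm that, on input $R$, finds sign vectors with $x^\top Ry\ge\mathrm c_0\|R\|_{\infty\to1}$, where $\mathrm c_0>0$ is absolute. Let
$$D=\Big\lfloor\Big(\frac{n}{44(d_1+d_2)}\Big)^{1/5}\Big\rfloor,\qquad\delta=1/D.$$
Call the $2D+1$ multiples of $\delta$ in $[-1,1]$ *levels*. Start from $Q=0$ and repeat the following at most $D^2$ times. (If $D=0$, return $Q=0$.)

1. For each level $\mu$, let $R^\mu_{ij}=Y'_{ij}-\mu$ if $(i,j)\in\Omega$ and $Q_{ij}=\mu$, and let $R^\mu_{ij}=0$ otherwise. Run the Alon–Naor algorithm on $R^\mu$ to obtain $x^\mu,y^\mu$.
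2. Set $S_{ij}=x^\mu_iy^\mu_j$ with $\mu=Q_{ij}$. If $\frac1n\sum_\Omega(Y'_{ij}-Q_{ij})S_{ij}\le2\delta$, stop.
3. Replace $Q$ by $Q+\delta S$, clipped entrywise to $[-1,1]$.

The output is $Q$. The running time is polynomial in $d_1$ and $d_2$, and the only parameter used is $n$.

## 3 Main Results

Both bounds are governed by the quantity
$$k=k(\epsilon,\eta)\overset{\text{def}}{=}\frac{\log(1/\epsilon)}{\sqrt\beta\,\log(1/\eta)}.$$

### 3.1 Upper Bound

**Theorem 1 (Upper Bound).** *Assume (A1)–(A4) and the model (2). Let $0<\epsilon\le\min\{\eta,\beta\}$ and*
$$n\ge(d_1+d_2)\,(r/\epsilon)^{\mathrm Ck}.$$
*With probability at least $1-2e^{-(d_1+d_2)}$, all but $\epsilon d_1d_2$ entries satisfy*
$$|M_{ij}|\le\epsilon\qquad\text{or}\qquad\frac{a^2\beta}{5b}\le\frac{Q_{ij}}{M_{ij}}\le4b.\tag{3}$$
*In particular, $L(\operatorname{sign}Q)\le2\epsilon$.*

For fixed $r$, $\epsilon$ and $\eta$, a constant number of observations per row and column is therefore enough. The range in (3) is optimal up to constants, by the example in Section 2.

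### 3.2 Lower Bound

A *noisy $w$-XOR sample* on $N$ variables consists of independent uniform indices $v_1,\dots,v_w\in[N]$ and a label in $\{\pm1\}$. In the *planted* case, the label equals $\prod_l s(v_l)$ with probability $3/4$, where $s\in\{\pm1\}^N$ is a uniform secret shared by all samples. In the *null* case, the label is a fair coin.

**Noisy XOR Hypothesis.** *There is $\gamma\in(0,1/2)$ such that the following holds for every constant $A$, all large $N$, and all $w$ with $1/\gamma\le w\le A\log N$. No randomized circuit of size $N^{Aw}$, given $N^{\gamma w}$ samples, identifies each of the two cases with probability $2/3$.*

Assumptions of this kind are standard in cryptography and learning theory [1, 9]. Known algorithms of this running time need about $N^{w/2}$ samples, so any $\gamma<1/2$ is plausible. The evidence includes statistical query [14], sum-of-squares [22] and low-degree [3] lower bounds.

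**Theorem 2 (Lower Bound).** *Assume the Noisy XOR Hypothesis and (A4). There is $\mathrm c>0$, depending only on the link and $\gamma$, with the following property. Fix $\eta\in(0,1/2)$, $A\ge1$ and a randomized polynomial-time estimator $\widehat S$, which may know $f$, $r$, $\eta$ and $\epsilon$. Let $\epsilon\le(\eta\beta)^{1/\mathrm c}$ and let $r/\epsilon$ be sufficiently large. Suppose that $d_1=d_2=d\le(r/\epsilon)^{Ak}$ and that (A1) holds with*
$$n\le d\,(r/\epsilon)^{\mathrm ck/\log(2/\beta)}.$$
*Then there are $M$ satisfying (A2) and (A3) and $\tau_{ij}\in[0,\eta]$ such that $\mathbb E\,L(\widehat S)>\epsilon$. If $r\ge1/\epsilon$, then $M$ can be taken to have rank at most $r$.*

For fixed $\epsilon$, the proof uses the hypothesis only for a constant $w$. The two theorems give the following error rate.

**Corollary 3.** *Fix $\eta\in(0,1/2)$ and $\zeta>0$. Let $d_1=d_2=d$ and $n\ge d^{1+\zeta}$, and put*
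$$x=\frac{\log(n/d)}{\log r+\sqrt{\log(n/d)}}.$$
*Our estimator has $\mathbb EL\le\mathrm Ce^{-\mathrm cx}$. Under the Noisy XOR Hypothesis, every polynomial-time estimator has worst-case $\mathbb EL\ge\mathrm ce^{-\mathrm Cx}$ for large $d$. Here the constants also depend on $\eta$ and $\gamma$.*

In this range, efficient consistent prediction is thus possible exactly when $\log r=o(\log(n/d))$. At rank $r=d^{0.01}$ it is impossible even for $n=d^2$. Over the ball $(A3)$ with constant $r$, the best efficient rate is $\exp(-\Theta(\sqrt{\log(n/d)}))$, which is slower than every power of $d/n$.

The next statement shows that the cost arises only when bounded noise and efficiency are combined. It follows from standard arguments and is included for comparison.

**Proposition 4.** *Assume (A1)–(A4) and $n\ge(d_1+d_2)\log(d_1d_2)$. Under the model (2), an estimator with unlimited running time achieves*
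$$\mathbb EL\le\mathrm C\beta^{-1}\big(r(d_1+d_2)/n\big)^{1/4}.$$
*If all $\tau_{ij}$ equal a known $\eta$, a convex program achieves the same bound.*

Table 1: **Observations per row for error $\epsilon$, with $\eta$ fixed.** The lower bound is conditional.

| Flipping noise | Unlimited time | Polynomial time |
|---|---|---|
| Common known rate | $O(r\epsilon^{-4}+\log d)$ | $O(r\epsilon^{-4}+\log d)$ |
| Bounded | $O(r\epsilon^{-4}+\log d)$ | $(r/\epsilon)^{\Theta(\log(1/\epsilon))}$ |

### 3.3 Proof Sketch

When the estimator stops, the residual $P-\mu$ on each level set $\{Q=\mu\}$ is nearly orthogonal to all matrices of moderate max-norm. After a few rows and columns are removed, these include all low-degree polynomials in $M$.

Take $\mu>0$. By (2), the residual is negative where $h(M_{ij})<\mu$ and positive where $h(M_{ij})>\mu/\beta$. The noise therefore controls its sign only on an interval whose endpoints have ratio $O(1/\beta)$, *however small $\mu$ is*. An odd Chebyshev polynomial is bounded on this interval and has the sign of the residual outside it. It is also exponentially large in its degree at every wrongly predicted entry. Near-orthogonality then forces such entries to be rare, and degree $O(k)$ is enough. Approximating the sign function at scale $\epsilon$ would instead need degree of order $1/\epsilon$.

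For the lower bound, we construct a low-degree polynomial $F$ on the cube that takes both signs, together with a function $G$ whose ratio to $F$ lies in the range allowed by the noise. Apart from its mean, $G$ has only high-degree Fourier coefficients. Then $F$ defines a low-rank matrix, while labels with mean proportional to $G$ can be produced from XOR samples. Predicting the signs in a single row would solve the XOR instance. Full proofs are in the appendices.

## 4 Conclusion

Under bounded noise, the Bayes-optimal signs of a low-rank matrix can be recovered efficiently from $O(d)$ observations for fixed rank and accuracy. The dependence on rank and accuracy is quasi-polynomial, and this is unavoidable if noisy XOR is hard. Three cases remain open. The exponents differ by a factor $\log(2/\beta)$ as $\eta\to1/2$. For $r<1/\epsilon$, our hard matrices satisfy $(A3)$ but may have rank above $r$. Finally, the lower bound does not address $d\to\infty$ with $r$ and $\epsilon$ both fixed.

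## A Proof of the Upper Bound

**Lemma 5.** *Suppose $D\ge1$. With probability at least $1-2e^{-(d_1+d_2)}$, the output $Q$ has the following property. For every $\Gamma$ and every family of matrices $(X^\mu)$ indexed by the levels with $\|X^\mu\|_{\max}\le\Gamma$,*
$$\operatorname{avg}\,(P_{ij}-Q_{ij})X^{Q_{ij}}_{ij}\le\mathrm C_1\Gamma\delta,\qquad\text{where }\mathrm C_1=2+4/\mathrm c_0.$$

*Proof.* For a level-valued matrix $Q$, let $\mathcal S(Q)$ be the set of all matrices of the form in step 2, with arbitrary sign vectors. It has at most $2^{(2D+1)(d_1+d_2)}$ members. Consider all pairs $(Q,S)$ such that $S\in\mathcal S(Q)$ and $Q$ is reachable from $0$ by fewer than $D^2$ updates with arbitrary sign vectors. This collection does not depend on the data, and it has at most $2^{4D^3(d_1+d_2)}$ members.

For a fixed pair, the variables $\mathbf 1_{\{(i,j)\in\Omega\}}(Y'_{ij}-Q_{ij})S_{ij}$ are independent, are bounded by $2$, and have total variance at most $4n$. By Bernstein's inequality,
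$$\Big|\frac1n\sum_\Omega(Y'_{ij}-Q_{ij})S_{ij}-\operatorname{avg}\,(P-Q)\circ S\Big|\le\delta\tag{4}$$
fails with probability at most $2e^{-\delta^2n/11}\le2e^{-4D^3(d_1+d_2)}$. So (4) holds for all pairs with the stated probability. Assume that it does.

Whenever the algorithm updates, (4) gives $\operatorname{avg}(P-Q)\circ S>\delta$. Adding $\delta S$ then decreases $\operatorname{avg}(P-Q)^2$ by more than $\delta^2$, and clipping cannot increase it. This quantity starts at no more than $1$, so the algorithm stops in step 2 within $D^2$ rounds.

At that point $\sum_\mu\|R^\mu\|_{\infty\to1}\le2\delta n/\mathrm c_0$. Applying (4) to every $S\in\mathcal S(Q)$ yields
$$\sum_\mu\big\|\mathbf 1_{\{Q=\mu\}}\circ(P-\mu)\big\|_{\infty\to1}\le(1+2/\mathrm c_0)\,\delta d_1d_2.$$
Now apply (1) on each level. ∎

Let $T_q$ be the Chebyshev polynomial of degree $q$, and put $\xi=6b\eta/(a\beta)$. Call an entry *$\mu$-good* if $M_{ij}\neq0$ and $a^2\beta/(5b)\le\mu/M_{ij}\le4b$.

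**Lemma 6.** *For $0<|\mu|\le1$ there is an affine function $u_\mu$, with coefficients of size at most $\mathrm C/(\eta|\mu|)$, such that for every odd $q$ and every entry,*
$$(P_{ij}-\mu)\,T_q(u_\mu(M_{ij}))\ \ge\ \eta|\mu|\,T_q(1+1/\xi)\,\mathbf 1_{\{(i,j)\text{ is not }\mu\text{-good}\}}-2.$$

*Proof.* Replacing $(M,P,h)$ by $(-M,-P,-h(-\,\cdot))$ if necessary and using that $T_q$ is odd, we may assume $\mu>0$. Extend $h$ affinely outside $[-1,1]$, keeping $a\le h'\le b$. Let
$$t_0=h^{-1}((1-\eta)\mu),\qquad t_1=(1+\xi)t_0,\qquad u_\mu(t)=\frac{2(t-t_0)}{\xi t_0}-1.$$
Then $(1-\eta)\mu/b\le t_0\le\mu/a$, which gives the bound on the coefficients. Moreover,
$$\beta h(t_1)\ge\beta(1-\eta)\mu\,(1+a\xi/b)=(1-\eta)(1+4\eta)\mu\ge(1+\eta)\mu.$$
Write $t=M_{ij}$. There are three cases.

- If $t_0\le t\le t_1$, then $|T_q(u_\mu(t))|\le1$, so the product is at least $-2$.
- If $t<t_0$, then $P_{ij}\le\max\{h(t),0\}\le(1-\eta)\mu$ and $u_\mu(t)<-1$.
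- If $t>t_1$, then $P_{ij}\ge\beta h(t)\ge(1+\eta)\mu$ and $u_\mu(t)>1$.

In the last two cases the product is at least $\eta\mu\,T_q(|u_\mu(t)|)>0$.

If $t\in[t_0/2,\ t_1+t_0/2]$, then $\mu/t\le4b$ and $\mu/t\ge a/(\xi+3/2)\ge a^2\beta/(5b)$, so the entry is $\mu$-good. Outside this interval $|u_\mu(t)|\ge1+1/\xi$, and $T_q$ is increasing on $[1,\infty)$. ∎

*Proof of Theorem 1.* The condition on $\epsilon$ gives $k\ge1$ and $r/\epsilon\ge3$. By enlarging the constant in the theorem, we may therefore assume $\delta\le(r/\epsilon)^{-\mathrm C'k}$ for any desired constant $\mathrm C'$. We work on the event of Lemma 5.

*Heavy rows and columns.* By the singular value decomposition and $(A3)$, we can write $M=UV^\top$ so that the rows of $U$, and those of $V$, have mean squared length at most $\sqrt r$. Discard the indices whose squared length exceeds $8\sqrt r/\epsilon$. By Markov's inequality, the remaining rectangle $W$ misses at most an $\epsilon/4$ fraction of the entries. The matrix $M_W=\mathbf 1_W\circ M$ has max-norm at most $8\sqrt r/\epsilon$, and $\|\mathbf 1_W\|_{\max}\le1$.

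*Small levels.* Let $\mu_0=a\beta\epsilon^3/8$. Let $\pi_1$ be the fraction of all entries that lie in $W$ and have $|Q_{ij}|<\mu_0$ and $|M_{ij}|>\epsilon$. For $|\mu|<\mu_0$ we have $(P_{ij}-\mu)M_{ij}\ge a\beta M_{ij}^2-\mu_0$. Apply Lemma 5 with $X^\mu=M_W$ on these levels and $X^\mu=0$ on the others. This gives
$$a\beta\epsilon^2\pi_1-\mu_0\le8\mathrm C_1\delta\sqrt r/\epsilon\le\mu_0,$$
so $\pi_1\le\epsilon/4$.

*Large levels.* Let $q$ be the least odd positive integer with $T_q(1+1/\xi)\ge12/(\eta\epsilon\mu_0)$. We have $T_q(1+1/\xi)\ge\frac12(1+\xi^{-1/2})^q$. With $\theta=\sqrt{a\beta/(6b)}\le1$, concavity gives
$$\log(1+\xi^{-1/2})=\log(1+\theta\eta^{-1/2})\ge\theta\log(1+\eta^{-1/2})\ge\frac\theta2\log(1/\eta).$$
Since $\eta,\beta\ge\epsilon$, it follows that $q\le\mathrm Ck$.

For $|\mu|\ge\mu_0$ we have $\|u_\mu(M_W)\|_{\max}\le\Gamma_0$, where $\Gamma_0=(r/\epsilon)^{\mathrm C}$. By the recurrence $T_{j+1}(t)=2tT_j(t)-T_{j-1}(t)$, the matrix $X^\mu=\mathbf 1_W\circ T_q(u_\mu(M_W))$ has max-norm at most $(3\Gamma_0)^q$. Set $X^\mu=0$ on the small levels.

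Let $\pi_2$ be the fraction of all entries that lie in $W$, have $|Q_{ij}|\ge\mu_0$, and are not $Q_{ij}$-good. Lemmas 5 and 6 give
$$\frac{12}{\epsilon}\pi_2-2\le\mathrm C_1(3\Gamma_0)^q\delta\le1,$$
so $\pi_2\le\epsilon/4$.

Every entry outside these three exceptional sets satisfies (3). Such an entry either has the correct sign or has $|M_{ij}|\le\epsilon$. Hence $L(\operatorname{sign}Q)\le2\epsilon$. ∎

## B Proof of the Lower Bound

### B.1 Hiding a Polynomial with Bounded Noise

**Lemma 7.** *There is an absolute constant $\mathrm C_2$ with the following property. Let $\eta\in(0,1/2)$, let $\ell=\lceil21\log(1/\eta)\rceil$, and let $m\ge\mathrm C_2\log(1/\eta)$ be an integer. Then there are an integer $K$ with $m/(36\sqrt\beta)\le K\le m/\sqrt\beta$ and functions $F,G:\{\pm1\}^K\to\mathbb R$ such that:*

1. *$F$ has degree at most $\ell$, and $0<|F|\le1$;*
2. *$(1+\eta/2)\beta\le G/F\le1-\eta/2$ everywhere;*
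3. *$\widehat G(I)=0$ for $0<|I|<K/200$, and $\|\widehat G\|_1\le4^m$;*
4. *$\mathbb E|G|-|\mathbb EG|\ge2(\beta/2)^{3m}$.*

*Proof.* **Step 1: a nonnegative pair.** Let $\theta\le1/2$ and an integer $p\ge1$ satisfy
$$4(3/4)^p\le\theta/2\qquad\text{and}\qquad2me^{-m/15}\le\theta/2.$$
For $u\in\{\pm1\}^m$ let $\omega(u)=\frac1{2m}\sum_i(1+u_i)$. Put $\psi=\omega^p\,\mathbf 1_{\{\omega\ge3/4\}}$, and let $\psi_{\rm low}$ be its part of degree less than $m/100$.

By Hoeffding's inequality, each Fourier coefficient of $\psi$ has size at most $\mathbb E\psi\le e^{-m/8}$. Hence
$$|\psi_{\rm low}|\le(100e)^{m/100}e^{-m/8}\le e^{-m/15}.$$
Define
$$F_0=1-\omega^p,\qquad G_0=1-\psi+\psi_{\rm low}-\psi_{\rm low}(1,\dots,1).$$
Both vanish at $(1,\dots,1)$. At all other points $F_0\ge1-\omega\ge1/m$, and $F_0\ge1/4$ where $\omega<3/4$. At those points
$$|G_0-F_0|\le(3/4)^p\,\mathbf 1_{\{\omega<3/4\}}+2e^{-m/15}.$$
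Therefore
$$|G_0-F_0|\le\theta F_0\quad\text{everywhere}.\tag{5}$$
By construction, $\widehat{G_0}(I)=0$ for $0<|I|<m/100$. Cauchy–Schwarz and Parseval's identity give $\|\widehat{G_0}\|_1\le\frac32\,2^{m/2}$.

**Step 2a: the case $\beta>1/1280$.** Use Step 1 with $\theta=\eta/4$ and $p=\ell$, which is allowed if $\mathrm C_2$ is large. Put
$$K=m,\qquad\rho=1-\eta,\qquad F_1=F_0,\qquad G_1=\rho\,G_0.$$
Then $|G_1-\rho F_1|\le(\eta/4)F_1$.

**Step 2b: the case $\beta\le1/1280$.** Use Step 1 with $\theta=1/2$ and $p=10$. By (5),
$$\tfrac12(1-\omega)\le G_0\le15(1-\omega).\tag{6}$$
The multilinear extension of $G_0$ is an average of its values at the vertices, and $\omega$ is affine. So (6) holds on all of $[-1,1]^m$.

Let $B$ be the largest multiple of $4$ with $80\beta B^2\le1$. Then $B\ge4$ and $B\ge1/(18\sqrt\beta)$. Put $K=mB$ and split the $K$ variables into $m$ blocks of size $B$. Let $\nu_i$ be the sum and $\chi_i$ the product of the variables in block $i$, and set
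$$\phi_i=\chi_i\,(1-\nu_i^2/B^2)\in[-1,1].$$
If $\nu_i=0$, then $\phi_i=1$ because $B/2$ is even. Otherwise $\nu_i^2\ge4$. In both cases
$$\nu_i^2/B^2\le1-\phi_i\le\nu_i^2/2.\tag{7}$$
Define
$$\rho=2\beta,\qquad F_1=\frac1{mB^2}\sum_i\nu_i^2,\qquad G_1=8\beta\,G_0(\phi_1,\dots,\phi_m).$$
The degree of $F_1$ is $2\le\ell$. By (6) and (7),
$$2\beta F_1\le G_1\le30\beta B^2F_1\le\tfrac38F_1.$$
Each $\phi_i$ has only monomials of degree $B$ or $B-2\ge B/2$, and $\|\widehat{\phi_i}\|_1\le2$. The blocks are disjoint, so every nonconstant monomial of $G_1$ has degree at least $K/200$. Also $\|\widehat{G_1}\|_1\le2^m\|\widehat{G_0}\|_1$.

**Step 3: shifting.** Let $\Delta=\beta/(2m)$. In both cases $0\le F_1\le1$, the nonzero values of $F_1$ are at least $2\Delta$, and
$$(\beta/2)^m\le\Pr(F_1=0)\le1/2.$$
In case 2b this uses $\Pr(\nu_i=0)\ge1/(B+1)$. Set
$$F=F_1-\Delta,\qquad G=G_1-\rho\Delta.$$
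Properties 1 and 3 follow, since $\frac32\,2^{3m/2}+1\le4^m$.

Where $F_1=0$, we have $G/F=\rho$. Elsewhere
$$\frac GF-\rho=\Big(\frac{G_1}{F_1}-\rho\Big)\frac{F_1}{F_1-\Delta},$$
and the last factor lies in $[1,2]$. Thus $G/F\in[1-3\eta/2,\ 1-\eta/2]$ in case 2a, and $G/F\in[2\beta,3/4]$ in case 2b. Each range implies property 2.

Finally, $|G|\ge\beta\Delta$ everywhere, and $G$ takes each sign with probability at least $(\beta/2)^m$. Hence
$$\mathbb E|G|-|\mathbb EG|\ge2\beta\Delta(\beta/2)^m\ge2(\beta/2)^{3m}.\qquad∎$$

### B.2 Proof of Theorem 2

Suppose that $\mathbb EL(\widehat S)\le\epsilon$ on every instance described in the theorem. We build a distinguisher for noisy XOR.

**Parameters.** Write $k'=k/\log(2/\beta)$. One of $\log(1/\eta)$ and $\log(2/\beta)$ is at most $\log4$, and both are at most $\log(1/(\eta\beta))$. So $\epsilon\le(\eta\beta)^{1/\mathrm c}$ implies
$$\log(1/\epsilon)\ge\frac1{2\mathrm c}\log(1/\eta)\log(2/\beta)\qquad\text{and}\qquad k'\ge\frac1{2\mathrm c}.$$
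For small $\mathrm c$, we may therefore apply Lemma 7 with
$$m=\Big\lfloor\frac{\log(1/\epsilon)}{16\log(2/\beta)}\Big\rfloor.$$
Taking $\mathrm c$ small also makes $m$, $k'$ and $\eta\epsilon^{-1/4}$ larger than any required constant. Our choice of $m$ gives $4^m\le\epsilon^{-1/8}$ and $(\beta/2)^{3m}\ge\epsilon^{1/4}$.

Put $\lambda=\epsilon^{1/4}$ and $g=\lambda h'(0)G$. Then
$$|g|\le b\lambda|F|\le\tfrac12,\qquad\|\widehat g\|_1\le b\epsilon^{1/8},\qquad\mathbb E|g|-|\mathbb Eg|\ge2a\sqrt\epsilon.\tag{8}$$
Let $N=\lfloor(r/\epsilon)^{1/(2\ell)}\rfloor-1$. This is at least $(r/\epsilon)^{1/(3\ell)}$ when $r/\epsilon$ is large. Let $w$ be the largest even integer not exceeding $\gamma K/400$. Then $w\ge\gamma K/800\ge4/\gamma$.

**The instances.** A row is described by $s\in\{\pm1\}^N$, and a column by $x=(v,\sigma)\in[N]^K\times\{\pm1\}^K$. Let $z(s,x)=(\sigma_l\,s(v_l))_{l\le K}$. Given rows $s_1,\dots,s_d$ and columns $x_1,\dots,x_d$, put
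$$z_{ij}=z(s_i,x_j),\qquad M_{ij}=\lambda F(z_{ij}),\qquad P_{ij}=g(z_{ij}).$$
Each column of $M$ is a polynomial of degree at most $\ell$ in $s_i$. Therefore
$$\operatorname{rank}M\le(N+1)^\ell\le\sqrt{r/\epsilon},$$
which is at most $r$ if $r\ge1/\epsilon$. Also $\|M\|_\infty\le\lambda$ and $\|M\|_*\le(r/\epsilon)^{1/4}\lambda d\le\sqrt r\,d$. So $(A2)$ and $(A3)$ hold.

By $(A4)$, $h(t)/(h'(0)t)$ differs from $1$ by at most $b\lambda/(2a)\le\eta/2$ for $0<|t|\le\lambda$. Property 2 of Lemma 7 then gives $P_{ij}/h(M_{ij})\in[\beta,1]$. Thus $P$ has the form (2) with all $\tau_{ij}\in[0,\eta]$.

**From XOR samples to examples.** Let $s$ be the XOR secret and put $s^*=s(1)\,s$. We generate independent *examples* $(x,y)$, with $x$ uniform and $y\in\{\pm1\}$, such that
$$\mathbb E[y\mid x]=\begin{cases}g(z(s^*,x))&\text{in the planted case},\\ \mathbb Eg&\text{in the null case}.\end{cases}\tag{9}$$

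For $I\subseteq[K]$ let $p_I=\lceil|I|/w\rceil$. This is at most $\bar p=\lceil800/\gamma\rceil$. Choose $I$ with probability $2^{p_I}|\widehat g(I)|$. By (8), these probabilities sum to at most $1$ for small $\mathrm c$. With the remaining probability, output a uniform $x$ and a fair coin.

Suppose that a nonempty $I$ is chosen. Then $|I|\ge K/200$, so $p_I\ge2/\gamma$. Split $I$ into $p_I$ nearly equal pieces. Each piece has a size $w'$ with
$$w-\gamma w/2-1\le w'\le w.$$
For each piece, draw XOR samples until the last $w-w'$ indices of a sample all equal $1$. This takes at most $N^{\gamma w/2+1}$ draws in expectation. Use the first $w'$ indices of that sample as the $v_l$ on the piece. Since $w$ is even, its label has conditional mean $\frac12\prod_ls^*(v_l)$ in the planted case, the product being over the piece. In the null case the mean is $0$.

For any chosen $I$, including $I=\emptyset$, draw the other $v_l$ and all the $\sigma_l$ uniformly. Let $y$ be the product of $\operatorname{sign}\widehat g(I)$, of $\prod_{l\in I}\sigma_l$, and of the $p_I$ labels. Conditionally on $I$, the column $x$ is uniform, and in the planted case
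$$\mathbb E[y\mid x,I]=2^{-p_I}\operatorname{sign}(\widehat g(I))\prod_{l\in I}z(s^*,x)_l.$$
In the null case only $I=\emptyset$ contributes. Averaging over $I$ proves (9).

**One trial.** Proceed as follows.

1. Draw $\Omega$ as in $(A1)$, a uniform position $(i^*,j^*)$, and uniform rows $s_i$ for $i\ne i^*$.
2. If $j=j^*$ or $(i^*,j)\in\Omega$, draw an example $(x_j,y_j)$. Draw all other columns $x_j$ uniformly.
3. In the rows $i\ne i^*$, generate the observations directly, with means $g(z(s_i,x_j))$. In row $i^*$ use the $y_j$, except that a fair coin is used at $(i^*,j^*)$ if that position is observed.
4. Run the estimator and record $Z=\widehat S_{i^*j^*}\,y_{j^*}$.

In the null case, $y_{j^*}$ is independent of the position and of the estimator's input. So $\mathbb EZ\le|\mathbb Eg|$.

In the planted case, fix $s^*$ and regard it as row $s_{i^*}$. Multiply all rows coordinatewise by a common uniform $t\in\{\pm1\}^N$, and multiply each $\sigma_l$ by $t(v_l)$. This leaves the array $(z_{ij})$ unchanged and makes all rows and columns independent and uniform. Hence the array is independent of $(i^*,j^*)$, and each $z_{ij}$ is uniform.

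Condition on the array and the position. Then $y_{j^*}$ is independent of the input and has mean $P_{i^*j^*}$. The input follows the true observation model except for one fair coin. Since $|P_{i^*j^*}|\le1/2$, its law has density at most $2$ with respect to the true law. Averaging over the position and the array, the assumed guarantee gives
$$\mathbb E\Big[|M_{i^*j^*}|\,\mathbf 1_{\{\widehat S_{i^*j^*}\ne\operatorname{sign}M_{i^*j^*}\}}\Big]\le2\epsilon.$$
The matrices $P$ and $M$ have the same signs, and $|P_{ij}|\le b|M_{ij}|$. By (8),
$$\mathbb EZ=\mathbb E\big[\widehat S_{i^*j^*}P_{i^*j^*}\big]\ge\mathbb E|g|-4b\epsilon\ge|\mathbb Eg|+a\sqrt\epsilon.$$

**The distinguisher.** Run $T=\lceil48/(a^2\epsilon)\rceil$ trials, and answer "planted" if the mean of $Z$ exceeds $|\mathbb Eg|+a\sqrt\epsilon/2$. The trials are independent given the secret. By Chebyshev's inequality, the answer is wrong with probability at most $1/12$.

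The expected number of XOR samples used is at most
$$T\,(n/d+1)\,\bar p\,N^{\gamma w/2+1}.\tag{10}$$
We have $\gamma w/2-1\ge\gamma^2K/3200$, and $K/\ell$ is at least an absolute constant times $k'$. Hence
$$N^{\gamma w/2-1}\ge(r/\epsilon)^{\mathrm c_1k'}$$
for some $\mathrm c_1>0$ that depends only on $\gamma$. Recall that $n/d\le(r/\epsilon)^{\mathrm ck'}$ and $k'\ge1/(2\mathrm c)$. If $\mathrm c\le\mathrm c_1/2$ is small enough, then (10) is at most $N^{\gamma w}/12$. Aborting after $N^{\gamma w}$ samples therefore adds at most $1/12$ to the error probability.

Since $\eta$ and $A$ are fixed, we have $w=O(\log N)$, and $d$, $T$ and $2^K$ are all $N^{O(w)}$. The table of $g$ and the sampling probabilities can be hardwired to polynomially many bits, which changes the error negligibly. The distinguisher is thus a randomized circuit of size $N^{O(w)}$ with error below $1/3$. As $N\to\infty$ with $r/\epsilon$, this contradicts the hypothesis. ∎

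## C Remaining Proofs

*Proof of Corollary 3.* Let $\Lambda=\log(n/d)$. The definition of $x$ gives
$$\Lambda/2\le x(x+\log r)\le\Lambda.$$
For fixed $\eta$ and $y=\log(1/\epsilon)$, the quantity $k\log(r/\epsilon)$ is a constant multiple of $y(y+\log r)$.

For the upper bound, take $y=\mathrm cx$ with $\mathrm c$ small. If $\epsilon>\min\{\eta,\beta\}$, the claim follows from $L\le1$. Otherwise Theorem 1 applies. Its failure probability is absorbed in the bound because $x\le\sqrt{\log d}$.

For the lower bound, take $y=\mathrm C(x+1)$ with $\mathrm C$ large. The conditions of Theorem 2 on $\epsilon$ and $n$ then hold. The condition on $d$ holds with $A=O(1/\zeta)$, because $\log d\le\Lambda/\zeta$. Finally, $r/\epsilon\to\infty$ as $d\to\infty$. ∎

*Proof of Proposition 4.* Let $\mathcal X$ be the set of matrices satisfying $(A2)$ and $(A3)$, and put $\kappa=\sqrt{r(d_1+d_2)/n}$. By Seginer's theorem [25], as used in [10], a matrix with independent random signs on $\Omega$ and zeros elsewhere has expected operator norm at most
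$$\mathrm C\sqrt{n(d_1+d_2)/(d_1d_2)+\log(d_1d_2)}.$$
Let $\varphi(t,y)$ be $1$-Lipschitz in $t$ with $\varphi(0,y)=0$. Symmetrization, contraction and the duality of the nuclear and operator norms give
$$\mathbb E\sup_{X\in\mathcal X}\Big|\frac1n\sum_\Omega\varphi(X_{ij},Y'_{ij})-\operatorname{avg}\,\mathbb E\varphi(X_{ij},Y'_{ij})\Big|\le\mathrm C\kappa.\tag{11}$$
In both parts we output $\operatorname{sign}\widehat X$, where $\widehat X$ maximizes the empirical sum over $\mathcal X$.

For bounded noise, take $\varphi(t,y)=y\,[t]_\theta$, where $[t]_\theta$ is $t$ clipped to $[-\theta,\theta]$. If $|M_{ij}|\ge\theta$, then $P_{ij}([M_{ij}]_\theta-[\widehat X_{ij}]_\theta)$ is nonnegative, and it is at least $a\beta\theta|M_{ij}|$ when the sign is wrong. If $|M_{ij}|<\theta$, it is at least $-b\theta^2$. By (11),
$$a\beta\theta\,(\mathbb EL-\theta)\le\mathrm C\kappa+b\theta^2.$$
Choosing $\theta=\sqrt\kappa$ proves the first claim.

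For a common known rate, take the concave function $\varphi(t,y)=\frac12\big(yt-\beta\int_0^th\big)$. Its expectation at entry $(i,j)$ is maximized at $M_{ij}$ and is $(a\beta/2)$-strongly concave. So (11) gives $\mathbb E\operatorname{avg}(\widehat X-M)^2\le\mathrm C\kappa/\beta$. The second claim follows from $L(\operatorname{sign}\widehat X)\le\operatorname{avg}|\widehat X-M|$. ∎
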